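\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\I}{\mathbb I}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\begin{document}

\title{\Large A Short Proof of the Weiss--Margaliot Generalization\\ of Smillie's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weiss and Margaliot (2018) considered $T$-periodic, cooperative, tridiagonal systems on a compact and convex state-space, and showed that under an observability-type condition every solution converges to a $T$-periodic solution. Like the earlier theorems of Smillie (1984) and Smith (1991), this result was obtained by tracking the number of sign variations in a vector. Its proof rests on the theory of totally nonnegative matrices and differential systems.

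We give a short, self-contained proof that needs neither sign variations nor total nonnegativity. Dividing a solution of a linear cooperative tridiagonal system by a positive solution, and subtracting adjacent coordinates, yields a system of the same type with one variable fewer. The required nonoscillation of the first and last coordinates then follows by induction on the dimension.
\end{abstract}

\section{Introduction}

A dynamical system is \emph{cooperative} if its flow preserves the coordinatewise order between initial conditions. On a convex state-space this is guaranteed when the off-diagonal entries of the Jacobian are nonnegative. The system is \emph{tridiagonal} if its variables form a chain in which only neighbors interact. We write~$\M$ [$\M^+$] for the set of square tridiagonal matrices, of any size, whose super- and sub-diagonal entries are nonnegative [positive].

Smillie~\cite{smillie} proved that if the Jacobian of a sufficiently smooth system~$\dot x=f(x)$ in~$\R^n$ takes values in~$\M^+$ then bounded solutions converge to equilibria.\footnote{For time-invariant systems there is also a real-valued Lyapunov function, constructed by Fiedler and Gedeon~\cite{fiedler}.} Smith~\cite{smith} treated the $T$-periodic case, where bounded solutions converge to $T$-periodic solutions, a property known as \emph{entrainment}. The main difficulty in both proofs concerns a linear system
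\begin{equation}\label{eq:lin}
\dot z(t)=A(t)z(t),
\end{equation}
satisfied by the derivative of a solution or by the difference of two solutions. One must show that~$z_1$ and~$z_n$ eventually stop changing sign. Smillie and Smith did this by analyzing how the number of sign variations in the vector~$z(t)$ changes when some of its entries vanish.

Margaliot and Sontag~\cite{ms} simplified these proofs by connecting them to the totally positive differential systems of Schwarz~\cite{schwarz}. Weiss and Margaliot~\cite[Thm.~4]{wm} then replaced~$\M^+$ by~$\M$, for systems on a compact and convex state-space that satisfy an observability-type condition. Their argument draws on three earlier results. First, if~$A(t)\in\M$ then the transition matrix of~\eqref{eq:lin} is totally nonnegative~(TN), meaning that none of its minors is negative~\cite{schwarz,ms}. Second, a nonsingular TN matrix cannot increase the number of sign variations, a fact that can be derived from the bidiagonal factorization of TN matrices~\cite{fj}. Third, a suitable count of sign variations drops strictly when~$z_1$ or~$z_n$ leaves zero~\cite{schwarz}.

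Here we prove the theorem of Weiss and Margaliot, in its full generality, with a single change of variables in place of these three results. The idea is already visible for~$n=2$. Let~$u$ be a solution of~\eqref{eq:lin} with positive entries. The ratios~$w_i:=z_i/u_i$ satisfy
\[
\dot w_1=\beta(t)(w_2-w_1),\qquad \dot w_2=-\gamma(t)(w_2-w_1),
\]
with~$\beta,\gamma\geq0$. The gap~$y:=w_2-w_1$ solves the scalar equation~$\dot y=-(\beta+\gamma)y$, so it keeps its sign. Hence~$w_1$ is monotone, and the sign of~$z_1$ is eventually constant. For general~$n$, the~$n-1$ gaps solve a system whose matrix is again in~$\M$, and the same reasoning becomes an induction step. We never divide by an entry of~$A$, so vanishing couplings need no separate treatment.

Both parts of this change of variables are classical. Dividing by a positive solution and applying Rolle's theorem is the method of Liouville's proof of Sturm's theorem (see~\cite[Sec.~3]{bh}) and of P\'olya's work on scalar equations of order~$n$~\cite{polya}. In probability, the division is known as Doob's transform. It is also known that the discrete gradient intertwines a birth--death generator with another tridiagonal operator with nonnegative off-diagonal entries, see~\cite[Thm.~2.1]{cj}, and~\cite{zeifman} for a dual transformation with time-varying rates. On the nonlinear side, the comparison of~$x(t+T)$ with~$x(t)$ is taken from~\cite{smith}, and the use of observability from~\cite{wm}. Our contribution is the induction that combines these ideas into a proof of entrainment. We are not aware of an earlier proof of this kind.

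Section~\ref{sec:pre} describes the change of variables. Section~\ref{sec:main} proves the entrainment theorem, and also recovers the bound on isolated zeros in~\cite[Thm.~3]{wm}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

Consider~\eqref{eq:lin} on a time interval, with~$A(t)\in\R^{n\times n}$, and suppose that
\begin{equation}\label{eq:hyp}
A \text{ is measurable and locally essentially bounded, and } A(t)\in\M \text{ for almost all } t.
\end{equation}
Every initial condition then determines a unique locally absolutely continuous solution on the whole interval~\cite[Appendix~C]{sontag}. Relations involving derivatives are understood to hold for almost all~$t$. In coordinates, \eqref{eq:lin} reads
\[
\dot z_i=c_iz_{i-1}+d_iz_i+b_iz_{i+1},\qquad i=1,\dots,n,
\]
where~$b_i(t),c_i(t)\geq0$ and~$c_1=b_n=0$. Here and below, a variable whose index is out of range has a zero coefficient, and is omitted.

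\begin{Lemma}\label{lem:red}
Suppose that~$n\geq2$ and that~\eqref{eq:hyp} holds on~$[t_0,t_1)$, with~$t_1\leq\infty$. Let~$u$ be the solution of~\eqref{eq:lin} with~$u_i(t_0)=1$ for all~$i$. Then every~$u_i$ is positive on~$[t_0,t_1)$. For any solution~$z$ of~\eqref{eq:lin}, let
\[
w_i:=z_i/u_i \quad (1\leq i\leq n),\qquad y_i:=w_{i+1}-w_i\quad (1\leq i\leq n-1).
\]
Then~$y$ solves a linear system of dimension~$n-1$ whose matrix satisfies~\eqref{eq:hyp}, and
\begin{equation}\label{eq:key}
\dot w_1=\beta_1y_1,\quad\text{with } \beta_1(t)\geq0.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
As long as all the entries of~$u$ are nonnegative we have~$\dot u_i\geq d_iu_i$, and thus $u_i(t)\geq\exp(\int_{t_0}^td_i(s)\dif s)>0$. Hence there is no first time at which an entry of~$u$ vanishes.

Let~$\beta_i:=b_iu_{i+1}/u_i$ and~$\gamma_i:=c_iu_{i-1}/u_i$, with~$\gamma_1=\beta_n=0$. These functions are nonnegative, measurable, and locally essentially bounded. In the derivative of~$w_i$ the terms containing~$d_i$ cancel:
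\[
\dot w_i=\frac{\dot z_i-w_i\dot u_i}{u_i}
=\frac{b_iu_{i+1}(w_{i+1}-w_i)+c_iu_{i-1}(w_{i-1}-w_i)}{u_i}
=\beta_iy_i-\gamma_iy_{i-1}.
\]
For~$i=1$ this is~\eqref{eq:key}. Subtracting consecutive equations gives
\[
\dot y_i=\gamma_iy_{i-1}-(\beta_i+\gamma_{i+1})y_i+\beta_{i+1}y_{i+1},\qquad i=1,\dots,n-1,
\]
and the matrix of this system satisfies~\eqref{eq:hyp}.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the linear system. The function~$\sgn$ takes the values~$-1,0,1$, with~$\sgn(0)=0$.

\begin{Theorem}\label{thm:sign}
Suppose that~\eqref{eq:hyp} holds on~$[0,\infty)$. Then for every solution~$z$ of~\eqref{eq:lin}, both~$\sgn z_1(t)$ and~$\sgn z_n(t)$ are constant for all sufficiently large~$t$.
\end{Theorem}

\begin{proof}[Proof of Thm.~\ref{thm:sign}]
Reversing the order of the coordinates preserves~\eqref{eq:hyp}, so it is enough to consider~$z_1$. We use induction on~$n$. If~$n=1$ then~$z_1(t)=z_1(0)\exp(\int_0^td_1(s)\dif s)$ has a constant sign. If~$n\geq2$, apply Lemma~\ref{lem:red}. By the induction hypothesis~$\sgn y_1$ is eventually constant, so by~\eqref{eq:key} the function~$w_1$ is eventually monotone. Therefore~$\sgn z_1=\sgn w_1$ is eventually constant.
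\end{proof}

\subsection{Applications to stability analysis}

We now turn to the nonlinear system
\begin{equation}\label{eq:non}
\dot x(t)=f(t,x(t)),\qquad f(t+T,\cdot)=f(t,\cdot)\text{ for all }t\geq0,
\end{equation}
with~$T>0$, in the setting of~\cite{wm}. The state-space~$\Omega\subset\R^n$ is compact and convex. From each initial time and each point of~$\Omega$ there is a unique forward solution, and it remains in~$\Omega$ for all time. The Jacobian~$J(t,x):=\frac{\partial}{\partial x}f(t,x)$ exists on~$[0,\infty)\times\Omega$. Let~$x(t,a)$ be the solution with~$x(0,a)=a$. As usual, it depends continuously on~$a$, uniformly for~$t$ in bounded intervals.\footnote{This is part of the setting here, as it is in~\cite{wm}, where it gives the continuity of the Poincar\'e map. It follows from uniqueness under the standard Carath\'eodory conditions: $f$ is measurable in~$t$, continuous in~$x$, and bounded by a locally integrable function of~$t$~\cite[Sec.~1]{filippov}.} Uniqueness and periodicity give
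\begin{equation}\label{eq:shift}
x(t+kT,a)=x(t,x(kT,a)),\qquad t\geq0,\quad k=0,1,2,\dots.
\end{equation}

For~$p,q\in\Omega$, integrating the derivative of~$f(t,\cdot)$ along the line from~$x(t,q)$ to~$x(t,p)$ shows that the difference~$z(t):=x(t,p)-x(t,q)$ solves~\eqref{eq:lin} with
\begin{equation}\label{eq:avg}
A(t):=\int_0^1J\bigl(t,\,rx(t,p)+(1-r)x(t,q)\bigr)\dif r.
\end{equation}
The following are the two assumptions of~\cite{wm}. They are stated there for arbitrary lines in~$\Omega$, but are needed only for the lines that join two solutions.

\begin{Assumption}\label{as:one}
For all~$p,q\in\Omega$, the matrix~\eqref{eq:avg} is well-defined and satisfies~\eqref{eq:hyp} on~$[0,\infty)$.
\end{Assumption}

\begin{Assumption}\label{as:two}
If~$A$ is as in~\eqref{eq:avg} and~$z$ is a nontrivial solution of~\eqref{eq:lin}, then at least one of the functions~$z_1$, $z_n$ has only isolated zeros.
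\end{Assumption}

\begin{Theorem}[{Weiss and Margaliot~\cite[Thm.~4]{wm}}]\label{thm:main}
Under Assumptions~\ref{as:one} and~\ref{as:two}, for every~$a\in\Omega$ there exists~$p\in\Omega$ such that~$x(t,p)$ is $T$-periodic and~$x(t,a)-x(t,p)\to0$ as~$t\to\infty$.
\end{Theorem}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let~$a^k:=x(kT,a)$. By~\eqref{eq:shift}, $x(t+T,a)-x(t,a)$ is a difference of two solutions, so Thm.~\ref{thm:sign} applies to it. Thus, for~$i\in\{1,n\}$ and any fixed~$t\geq0$, the bounded sequence
\[
x_i(t,a^k)=x_i(t+kT,a),\qquad k=0,1,2,\dots,
\]
is eventually monotone, and hence converges. If~$p$ and~$q$ are limit points of the sequence~$a^k$, then continuity with respect to the initial condition yields
\[
x_i(t,p)=\lim_{k\to\infty}x_i(t,a^k)=x_i(t,q),\qquad t\geq0,\quad i\in\{1,n\}.
\]
In other words, the first and last coordinates of~$z(t):=x(t,p)-x(t,q)$ vanish identically. By Assumption~\ref{as:two}, $z$ is trivial, so~$p=q$.

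Since~$\Omega$ is compact, it follows that~$a^k$ converges to a point~$p\in\Omega$. Letting~$k\to\infty$ in~$a^{k+1}=x(T,a^k)$ gives~$p=x(T,p)$, so~$x(t,p)$ is $T$-periodic. Finally,
\[
x(t+kT,a)-x(t+kT,p)=x(t,a^k)-x(t,p)\to0
\]
as~$k\to\infty$, uniformly for~$t\in[0,T]$.
\end{proof}

\begin{Remark}\label{rem:obs}
Assumption~\ref{as:two} was used once, and it may be replaced by the weaker requirement that \emph{no two distinct solutions in~$\Omega$ agree in both their first and last coordinates for all~$t\geq0$}. For this requirement, the test given in~\cite{wm} needs to hold only during part of the period. Indeed, suppose that on some open time interval the super-diagonal entries of~$J(t,x)$ are positive for all~$x\in\Omega$. Let~$z$ be a difference of two solutions with~$z_1\equiv0$. On that interval~$0=\dot z_1=b_1z_2$ gives~$z_2=0$, then~$0=\dot z_2=b_2z_3$ gives~$z_3=0$, and so on. By uniqueness for~\eqref{eq:lin}, $z\equiv0$. In particular, the requirement holds when~$J$ takes values in~$\M^+$, which is the case studied by Smillie and Smith.
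\end{Remark}

As in~\cite{wm}, convergence to equilibria is a special case.

\begin{Corollary}\label{cor:ti}
If~$f$ does not depend on~$t$, and Assumptions~\ref{as:one} and~\ref{as:two} hold, then every solution in~$\Omega$ converges to an equilibrium.
\end{Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ti}]
Thm.~\ref{thm:main} applies with every period. Thus~$x(t,a)$ approaches a $1$-periodic solution~$\xi(t)$, and~$x(t+T,a)-x(t,a)\to0$ for every~$T>0$. The $1$-periodic function~$\xi(t+T)-\xi(t)$ therefore tends to zero, so it is identically zero. As~$T$ is arbitrary, $\xi$ is constant.
\end{proof}

The next example shows that Assumption~\ref{as:two} cannot simply be omitted.

\begin{Example}
On the invariant set~$\Omega=[0,1]\times[-1,1]\times[-1,0]$, let
\[
\dot x_1=-x_1^3,\qquad \dot x_2=(1-x_2^2)\bigl(g(x_1)-2x_3^2\bigr),\qquad \dot x_3=-x_3^3,
\]
where~$g(s):=s^2(2+\cos\ln s)$ and~$g(0):=0$. Since~$g'(s)=s(4+2\cos\ln s-\sin\ln s)\geq0$, the Jacobian is continuous and belongs to~$\M$ on~$\Omega$, so Assumption~\ref{as:one} holds. The solution that starts at~$(1,0,-1)$ is
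\[
x_1(t)=-x_3(t)=(1+2t)^{-1/2},\qquad x_2(t)=-\tanh(\sin\ln x_1(t)).
\]
Its first and last coordinates converge, but its middle coordinate does not.
\end{Example}

\subsection{The number of isolated zeros}

The other result of~\cite{wm} is a bound, derived from the work of Schwarz~\cite{schwarz}, on the number of isolated zeros of~$z_1$ and~$z_n$. We did not need it above, but it follows from the same induction. Let~$\Phi(t,s)$ denote the transition matrix of~\eqref{eq:lin}.

\begin{Theorem}[{cf.~\cite[Thm.~3]{wm}}]\label{thm:zeros}
Let~$A$ be measurable and locally essentially bounded on an open interval~$\I$. Suppose that~$A(t)\in\M$ for almost all~$t$, or that~$\Phi(t,s)$ is TN for all~$s\leq t$ in~$\I$. Then for every solution~$z$ of~\eqref{eq:lin}, each of~$z_1$ and~$z_n$ has at most~$n-1$ isolated zeros in~$\I$.
\end{Theorem}

\begin{proof}[Proof of Thm.~\ref{thm:zeros}]
The second hypothesis implies the first by a standard argument~\cite{schwarz,ms}, which we recall. For almost all~$t$ we have~$\Phi:=\Phi(t+h,t)=I+hA(t)+o(h)$ as~$h\downarrow0$. Since the entries of~$\Phi$ are nonnegative, $A_{ij}(t)\geq0$ for~$i\neq j$. If an index~$k$ lies strictly between~$i$ and~$j$, then~$\Phi_{ik}\Phi_{kj}-\Phi_{ij}\Phi_{kk}=-hA_{ij}(t)+o(h)$ is a minor of~$\Phi$, so~$A_{ij}(t)=0$. Thus~\eqref{eq:hyp} holds in either case.

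By symmetry, it suffices to treat~$z_1$. If it had~$n$ isolated zeros, there would be times
\begin{equation}\label{eq:pairs}
r_1<s_1<\dots<r_n<s_n\quad\text{with}\quad z_1(r_j)=0\neq z_1(s_j)\text{ for all }j.
\end{equation}
We show by induction that~\eqref{eq:pairs} is impossible. For~$n=1$, a solution that vanishes once is trivial. For~$n\geq2$, assume~\eqref{eq:pairs} and apply Lemma~\ref{lem:red} with~$t_0=r_1$. For each~$j<n$, the function~$w_1$ vanishes at~$r_j$ and~$r_{j+1}$ but not at~$s_j$, so by~\eqref{eq:key} the continuous function~$y_1$ takes both positive and negative values in~$(r_j,r_{j+1})$. This interval therefore contains times~$r_j'<s_j'$ with~$y_1(r_j')=0\neq y_1(s_j')$. These~$n-1$ pairs contradict the induction hypothesis for~$y$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The class of linear cooperative tridiagonal systems is closed under a reduction of order in which the new first coordinate determines the direction of motion of a positive multiple of the old one. This fact, together with the convergence of bounded monotone sequences, proves the entrainment theorem of Weiss and Margaliot. The complete argument consists of Lemma~\ref{lem:red} and the proofs of Thms.~\ref{thm:sign} and~\ref{thm:main}. It also shows that the observability-type condition is needed only to tell two solutions apart from the entire history of their first and last coordinates.

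The reduction uses the fact that a chain with~$n$ nodes has only~$n-1$ links. A ring has~$n$ links, so for cyclic systems the gaps no longer form a shorter chain. It would be interesting to know whether results for such systems that rely on counting sign variations have similarly direct proofs.

\end{document}
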